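\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Logarithmic Bounds on the Gap to Capacity of Capacitive Crosstalk Avoidance Codes for On-chip Buses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A capacitive crosstalk avoidance code for an $n$-wire bus forbids two distinct $k$-bit patterns $p$ and $q$ from replacing each other on the same wires. For a stateful encoder and a stateless decoder, Wadayama and Izumi bounded the optimal number of bits per word between two different linear functions of $n$. We determine this number to within $O(\log n)$ for every fixed pair $(p,q)$: it lies between $nh-2\log_2 n-O(1)$ and $nh+O(1)$, where $h$ is the capacity of the associated two-dimensional constraint. Known bounds for parallel constrained coding give a gap of $O(n/\log n)$. For a class of pairs that includes ${\tt 10}\leftrightarrow{\tt 01}$ and ${\tt 101}\leftrightarrow{\tt 010}$, we prove that a gap of $\frac12\log_2 n-O(1)$ is unavoidable for fixed-rate zero-delay codes, even with a stateful decoder. For ${\tt 10}\leftrightarrow{\tt 01}$, the optimal gap is $\frac12\log_2 n+O(\log\log n)$ with a stateful decoder and at most $\frac32\log_2 n+O(\log\log n)$ with a stateless decoder, and the asymptotic rate lies between $0.8480$ and $0.8487$.
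\end{abstract}

\section{Introduction}

Neighboring wires of an on-chip bus are capacitively coupled, and a signal is delayed when the wires next to it switch in the opposite direction. A {\em capacitive crosstalk avoidance code} removes the worst transitions. It never lets a pattern $p$ turn into a pattern $q$, or $q$ into $p$, in one clock cycle. The standard examples are forbidden transition codes (FTC), with $(p,q)=({\tt 10},{\tt 01})$, and forbidden overlap codes (FOC), with $(p,q)=({\tt 101},{\tt 010})$ \cite{SS}.

Victor and Keutzer \cite{VK} studied FTC when the encoder and the decoder both have a state, and when neither has. Chang et al.\ \cite{Chang} studied variable-length FTC and the Shannon capacity of a bus of fixed width. Wadayama and Izumi \cite{WI} considered a stateful encoder with a {\em stateless decoder}, which does not propagate errors. They identified the largest number of messages with the subgraph domatic number of a transition graph. Their main theorem places the growth rate of this number between $\alpha$ and $(1+\alpha)/2$, where $\alpha$ is the growth rate of the edge density. For FTC this is the interval from $0.8325$ to about $0.916$. Hirata and Wadayama \cite{HW} applied the density bound to other constraints.

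The closest general results concern parallel constrained coding. Halevy and Roth \cite{HR} showed that encoding many tracks together approaches the capacity of a track, even with a stateless decoder. Applied to strips of wires separated by constant wires, their method shows that the asymptotic rate equals the capacity $h$ of the two-dimensional constraint. We therefore do not claim this first-order equality as new. The quantitative bound of Tal, Etzion and Roth \cite[Theorem 1]{TER}, used with strips of width $w$, falls short of $nh$ by $O(n/w+4^w\log n)$ bits per word. The best choice of $w$ gives $O(n/\log n)$.

This paper proves the following bounds on the gap between $nh$ and the optimal number of bits per word.
\begin{itemize}
\item For every fixed pair $p\ne q$, the gap with a stateless decoder is at most $2\log_2 n+O(1)$ (Theorem \ref{growth} and Corollary \ref{allpairs}).
\item For FTC and for all {\em mixing} pairs, which include FOC, the gap is at least $\frac12\log_2 n-O(1)$, even with a stateful zero-delay decoder (Theorem \ref{converse}). For these pairs the optimal gap is thus $\Theta(\log n)$.
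\item For FTC, the gap is $\frac12\log_2 n+O(\log\log n)$ with a stateful decoder, and at most $\frac32\log_2 n+O(\log\log n)$ with a stateless decoder (Theorem \ref{ftc}). Moreover, $0.8480<h<0.8487$ (Corollary \ref{numbers}).
\end{itemize}
Our achievability results are existence statements and do not give efficient encoders. The exact coefficient of $\log_2 n$ for stateless decoders remains open.

\section{Preliminaries}

\subsection{Notation}

We write $\log$ for $\log_2$, $[a,b]$ for an interval of integers, $\oplus$ for both bitwise addition and symmetric difference, and $\one$ for the all-one vector. Implied constants may depend on $(p,q)$, or on $g$ in Theorem \ref{growth}, but not on $n$.

For nodes $x,y$ of an undirected graph $G=(V,E)$, we write $x\sim y$ if they are {\em equal or adjacent}, and we put $N(x)\defeq\{y: y\sim x\}$. Let $A$ be the $0/1$ matrix of the relation $\sim$ and $\lambda=\lambda(G)$ its largest eigenvalue. We fix a nonnegative eigenvector $\psi$ with
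\begin{equation}\label{eig}
\lambda\psi(x)=\sum_{y\sim x}\psi(y),\qquad \sum_x\psi(x)^2=1 .
\end{equation}
If $G$ is connected, the Perron--Frobenius theorem shows that $\psi$ is unique and positive, and that $A^T\one/\|A^T\one\|_2\to\psi$ as the integer $T$ tends to infinity. Transposition is denoted by $\top$.

The notation $H\subseteq G$ means that $H$ is isomorphic to a subgraph of $G$. In the {\em strong product} $G\boxtimes H$, we have $(x,x')\sim(y,y')$ if and only if $x\sim y$ and $x'\sim y'$. Its matrix is a Kronecker product, so $\lambda(G\boxtimes H)=\lambda(G)\lambda(H)$.

\subsection{Subgraph domatic partition (SubDP) number}

\begin{definition}[SubDP number \cite{WI}]
The SubDP number $S(G)$ is the largest $M$ for which some nonempty $U\subseteq V$ can be colored with $M$ colors so that $N(x)\cap U$ contains every color for every $x\in U$.
\end{definition}

We also use the degeneracy plus one,
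\[
K(G)\defeq\max_{\emptyset\ne U\subseteq V}\ \min_{x\in U}|N(x)\cap U| .
\]
None of $S$, $K$ and $\lambda$ increases on passing to a subgraph. The next lemma records the standard random coloring and pruning arguments; see \cite{AZ,Feige,WI}.

\begin{lemma}\label{basic}
Every graph satisfies
\begin{equation}\label{SK}
\frac{K(G)}{4\ln|V|+2}\le S(G)\le K(G)\le\lambda(G).
\end{equation}
If a nonempty set $U$ satisfies $\sum_{x\in U}|N(x)\cap U|\ge d|U|$, then $K(G)\ge d/2$.
\end{lemma}

\noindent(Proof)
The inequality $S\le K$ is immediate, and $K\le\lambda$ follows from the Rayleigh quotient of the indicator of an optimal $U$. Put $t=K/(2\ln|V|+1)$. If $t<1$, then $S\ge1>t/2$. Otherwise, color an optimal $U$ independently and uniformly with $M=\lfloor t\rfloor\ge t/2$ colors. Some node misses some color with probability at most $|V|^2e^{-K/M}<1$.

For the last claim, take a minimal nonempty $U$ with the stated property. If $|U|=1$, then $d\le1$. Otherwise, deleting a node with $|N(x)\cap U|<d/2$ would decrease the sum by less than $d$, contrary to minimality. \qed

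\section{$(p,q)$-transition free word sequences}

\subsection{$(p,q)$-transition free graph}

Fix distinct patterns $p,q\in\{{\tt 0},{\tt 1}\}^k$. A {\em window} is a set of $k$ consecutive positions.

\begin{definition}[$(p,q)$-transition free graph \cite{WI}]
The graph $G(p,q,n)$ has node set $\{{\tt 0},{\tt 1}\}^n$. Two words satisfy $x\sim y$ unless there is a window in which one of them shows $p$ and the other shows $q$.
\end{definition}

Consecutive words on the bus must be related by $\sim$. The allowed sequences of words are thus the walks of this graph, with repetitions permitted. The capacity per wire is
\begin{equation}
h(p,q)\defeq\lim_{n\to\infty}\frac1n\log\lambda(G(p,q,n)).
\end{equation}
The existence of the limit is shown in Section \ref{secgrowth}.

\subsection{Maximum rate and gap to capacity}

In each clock cycle the encoder receives one of $M$ messages and sends one word. The decoder must recover the message in the same cycle and without error. The designer chooses the initial word.

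If the encoder remembers the previous word and the decoder sees only the current word, the largest possible $M$ is $S(G(p,q,n))$ \cite{WI}. Here $U$ is the set of words in use, and the coloring is the decoder. The asymptotic rate is
\[
R(p,q)\defeq\limsup_{n\to\infty}\frac1n\log S(G(p,q,n)).
\]

If both sides may have arbitrary memory, the largest possible $M$ is $K(G(p,q,n))$; compare \cite{VK,HW}. Indeed, let $U$ be the set of words that can ever be sent. After any history ending in $x$, the $M$ messages must lead to distinct words of $N(x)\cap U$. Conversely, numbering $M$ words of each $N(x)\cap U$ gives a code whose decoder remembers one word.

We study the gaps for stateless and for stateful decoders,
\[
\rho_S(n)\defeq nh(p,q)-\log S(G(p,q,n)),\qquad
\rho_K(n)\defeq nh(p,q)-\log K(G(p,q,n)).
\]
By (\ref{SK}), they satisfy
\begin{equation}\label{rho}
\rho_K(n)\le\rho_S(n)\le\rho_K(n)+\log n+O(1).
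\end{equation}

\section{Asymptotic growth of SubDP number}\label{secgrowth}

\subsection{Dense subgraphs of a strong square}

The bound $K\le\lambda$ can be very weak: a star has $K=2$ and arbitrarily large $\lambda$. We show that taking a product of just two copies makes it tight up to a logarithmic factor. A related comparison of $\lambda$ with the densities of bipartite subgraphs is given by Lev \cite{Lev}.

Let $(X,Y)$ be the random pair of nodes with
\begin{equation}\label{edge}
\Pr(X=x,Y=y)=\psi(x)A(x,y)\psi(y)/\lambda .
\end{equation}
This law is symmetric, and both marginals equal $\psi^2$. Define
\[
Z\defeq\ln\psi(X)-\ln\psi(Y),\qquad \sigma(G)\defeq\E|Z| .
\]
Since $\psi\le1$, we have
\begin{equation}\label{sigma}
\sigma(G)\le-2\,\E\ln\psi(X)=-\sum_x\psi(x)^2\ln\psi(x)^2\le\ln|V| .
\end{equation}

\begin{lemma}\label{square}
Every graph satisfies
\[
K(G\boxtimes G)\ge\frac{\lambda(G)^2}{44\,(2\sigma(G)+1)} .
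\]
\end{lemma}

\noindent(Proof)
For a node $u=(x,x')$ of $G\boxtimes G$, put $w(u)=\psi(x)^2\psi(x')^2$, and let $U_t=\{u:w(u)>t\}$. Then $\int_0^\infty|U_t|\,dt=1$. Let $Z'$ be an independent copy of $Z$. The identity $\min(a^2,b^2)=ab\,e^{-|\ln a-\ln b|}$ for $a,b>0$ gives
\[
\int_0^\infty\sum_{u\in U_t}|N(u)\cap U_t|\,dt
=\sum_{(u,v):\,u\sim v}\min(w(u),w(v))
=\lambda^2\,\E e^{-|Z+Z'|}.
\]
Hence some nonempty $U_t$ satisfies the last hypothesis of Lemma \ref{basic} with $d=\lambda^2\,\E e^{-|Z+Z'|}$.

With probability at least $1/2$ we have $|Z|\le2\sigma$, and on this event $\lfloor Z\rfloor$ takes at most $4\sigma+2$ values. The symmetry of $Z'$ and the Cauchy--Schwarz inequality give
\[
\E e^{-|Z+Z'|}=\E e^{-|Z-Z'|}\ge\frac1e\sum_{j\in\mathbb Z}\Pr(\lfloor Z\rfloor=j)^2\ge\frac1{8e(2\sigma+1)} .
\]
The claim follows because $16e<44$. \qed

\subsection{Bounds on SubDP number}

\begin{theorem}\label{growth}
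Let $G_n$ $(n\ge1)$ be graphs with $2^n$ nodes. Assume that there is an integer $g\ge0$ such that
\begin{equation}\label{glue}
G_{m+m'}\subseteq G_m\boxtimes G_{m'}\subseteq G_n
\qquad\text{whenever } m,m'\ge1,\ n\ge m+m'+g .
\end{equation}
Then $h=\lim_{n\to\infty}\frac1n\log\lambda(G_n)$ exists, and
\begin{align}
nh-\log n-O(1)&\le\log K(G_n)\le\log\lambda(G_n)\le(n+g)h,\label{Kb}\\
nh-2\log n-O(1)&\le\log S(G_n)\le(n+g)h.\label{Sb}
\end{align}
\end{theorem}

\noindent(Proof of Theorem \ref{growth})
Write $\lambda_n=\lambda(G_n)$, so that $1\le\lambda_n\le2^n$. The first inclusion gives $\lambda_{m+m'}\le\lambda_m\lambda_{m'}$. By Fekete's lemma, $h$ exists, $0\le h\le1$, and $\log\lambda_n\ge nh$ for all $n$. Iterating the second inclusion gives $\lambda_{jn+(j-1)g}\ge\lambda_n^j$. Letting $j\to\infty$, we obtain $\log\lambda_n\le(n+g)h$. With (\ref{SK}), this proves the upper bounds.

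For $n\ge g+2$, put $m=\lfloor(n-g)/2\rfloor$. Then $G_m\boxtimes G_m\subseteq G_n$ and $2\log\lambda_m\ge nh-g-1$. Lemma \ref{square} yields
\begin{equation}\label{master}
\log K(G_n)\ge nh-\log(2\sigma(G_m)+1)-g-1-\log44 .
\end{equation}
Now (\ref{sigma}) gives the lower bound in (\ref{Kb}), and (\ref{SK}) gives that in (\ref{Sb}). \qed

Some structural assumption such as (\ref{glue}) is needed to improve the theorem of \cite{WI}, because both of its bounds are attained for every $0<\alpha\le1$. Disjoint cliques of size $2^{\lfloor\alpha n\rfloor}$ attain the lower bound. One clique of size $2^{\lfloor(1+\alpha)n/2\rfloor}$, together with isolated nodes, attains the upper bound. The assumption holds for all transition free graphs.

\begin{corollary}\label{allpairs}
For every pair $p\ne q$,
\[
-O(1)\le\rho_K(n)\le\log n+O(1),\qquad -O(1)\le\rho_S(n)\le2\log n+O(1).
\]
In particular, $R(p,q)=h(p,q)$.
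\end{corollary}

\noindent(Proof)
We verify (\ref{glue}) with $g=2k-2$. The first inclusion follows by cutting words in two. For the second, let $s$ be a word of length $n-m-m'$ whose first $k-1$ letters differ from $p_k$ and whose last $k-1$ letters differ from $p_1$. Map $(x,x')$ to the word $xsx'$.

Let $x\sim y$ and $x'\sim y'$. A window that meets the left part without being contained in it ends in a letter different from $p_k$. Hence it shows $p$ in neither $xsx'$ nor $ysy'$. The same argument, with $p_1$, applies to the right part. In a window contained in $s$, the two words agree. Thus $xsx'\sim ysy'$. \qed

\section{Lower bound on gap to capacity}

\begin{definition}[Mixing pair]
A pair $(p,q)$ with $k\ge2$ is {\em mixing} if there is an $L$ with the following property. For all $u,v\in\{{\tt 0},{\tt 1}\}^{k-1}$ and all $L'\ge L$, some word $uwv$ with $w$ of length $L'$ contains neither $p$ nor $q$.
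\end{definition}

For example, suppose that $k\ge3$ and that each of $p,q$ begins with two different letters and ends with two different letters. Take $L=2k$ and $w=a^kb^{L'-k}$, where $a$ is the last letter of $u$ and $b$ is the first letter of $v$. Every window of $uwv$ begins or ends with two equal letters, so the pair is mixing. This covers FOC. The FTC pair is not mixing and is treated separately.

\begin{theorem}\label{converse}
If $(p,q)$ is mixing or $(p,q)=({\tt 10},{\tt 01})$, then
\[
\rho_S(n)\ge\rho_K(n)\ge\tfrac12\log n-O(1).
\]
\end{theorem}

The proof considers the codeword $x$ at which $\psi$ is smallest. All its successors $y$ satisfy $\psi(y)\ge\psi(x)$, and we show that any word has only $O(\lambda/\sqrt n)$ such neighbors.

\subsection{Local modifications}

An {\em occurrence} in a word is a window showing $p$ or $q$, together with the pattern shown. If every occurrence in $x'$ is an occurrence in $x$, then $N(x')\supseteq N(x)$, and so $\psi(x')\ge\psi(x)$ by (\ref{eig}).

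A {\em block} is a word of a fixed length $\ell\ge2k$. Its {\em ends} are its first $k-1$ and last $k-1$ letters. If a block of a longer word is replaced by a block with the same ends, only windows contained in that block change. For blocks, we write $u'\preceq u$ if they have the same ends and every occurrence in $u'$ is an occurrence in $u$.

\begin{definition}[Switch]
A pair of blocks $(u^0,u^1)$ with $u^0\preceq u^1$ is a {\em switch} if the following holds. Whenever $u^1\sim y\sim z$, there are a block $y'$ with the ends of $y$ and a block $z'\preceq z$ such that $u^0\sim y'\sim z'$ and $u^1\not\sim y'$.
\end{definition}

\begin{lemma}\label{switch}
Under the assumption of Theorem \ref{converse}, there is an $\ell$ with the following property. For all blocks $t\sim u\sim v$, there are a block $v'\preceq v$ and a switch $(u^0,u^1)$ with the ends of $u$ such that $t\sim u^1\sim v'$.
\end{lemma}

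\noindent(Proof)
{\em Mixing pairs.} Let $\ell=3k-2+2L$. For any prescribed ends, there is a block with no occurrence. There is also a block whose only occurrence is $p$ in the central window: join the left end to $p_1\cdots p_{k-1}$, and join $p_2\cdots p_k$ to the right end. The same holds for $q$.

Choose $u^0$ and $v'$ with no occurrence. Choose $u^1$ with a single, central occurrence, which is $q$ if the central window of $t$ shows $q$ and is $p$ otherwise. Then $t\sim u^1\sim v'$. To see that $(u^0,u^1)$ is a switch, choose $z'$ with no occurrence, and choose $y'$ whose central window shows the pattern not used in $u^1$.

{\em The pair $({\tt 10},{\tt 01})$.} Let $\ell=30$, and divide a block into five segments of six positions. Occurrences are now changes between adjacent letters. Every block $u$ has a block $u^*\preceq u$ with at most one change: take a constant block if the ends of $u$ agree, and otherwise keep only the first change of $u$.

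Put $u^0=u^*$ and $v'=v^*$, so that $t\sim u^0\sim v'$. Choose three segments on which both $u^0$ and $v'$ are constant. In each of them, number the positions from $1$ to $6$, let $a$ be the letter of $u^0$, and let $\bar a$ be its complement. Choose $i\in\{2,3,4\}$ with $t_i=\bar a$ if there is one, and put $i=3$ otherwise. Flip position $i$ of $u^0$. Let $u^1$ be the result of these three flips.

Then $u^0\preceq u^1$ and $u^1\sim v'$. A violation between $t$ and $u^1$ would require $t_i=a$ together with $t_{i-1}=\bar a$ or $t_{i+1}=\bar a$. The choice of $i$ excludes this, so $t\sim u^1$.

Finally, let $u^1\sim y\sim z$, so that $u^0\sim y^*\sim z^*$. On one of the three chosen segments, both $y^*$ and $z^*$ are constant. In that segment, flip position $i$ of $y^*$ if its letter is $\bar a$, and flip position $i+1$ otherwise. The resulting block $y'$ shows $a\bar a$ at $(i,i+1)$, where $u^1$ shows $\bar aa$. Hence $u^1\not\sim y'$. The changed windows lie in a segment on which $u^0$ and $z^*$ are constant, so $u^0\sim y'\sim z^*$. We may take $z'=z^*$. \qed

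\subsection{Counting of successors}

\noindent(Proof of Theorem \ref{converse})
We work in $G(p,q,n)$. Some word has no occurrence and is adjacent to all other words, so $\psi>0$. Take $\ell$ from Lemma \ref{switch}, and put $\theta=1+4^{-\ell}$. Fix $r=\lfloor n/\ell\rfloor$ disjoint intervals of $\ell$ positions, and let $y^{(j)}$ be the block of a word $y$ on the $j$-th interval.

{\em Step 1: a switch changes $\psi$ by a fixed factor.} Suppose that $y^0$ and $y^1$ agree outside one interval, on which they show a switch $(u^0,u^1)$. We claim that
\begin{equation}\label{gain}
\psi(y^0)\ge\theta\,\psi(y^1).
\end{equation}
By (\ref{eig}), $\lambda^2\psi(y)=\sum_{(v,w):\,y\sim v\sim w}\psi(w)$. Every pair $(v,w)$ in the sum for $y^1$ also appears in the sum for $y^0$. Modify such a pair on the interval as in the definition of a switch. The new pair $(v',w')$ appears in the sum for $y^0$ but not in that for $y^1$, and $\psi(w')\ge\psi(w)$. The modification is at most $4^\ell$-to-one, which proves (\ref{gain}).

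{\em Step 2: decomposition into cubes.} Fix any word $x$. In this proof, let $(Y,W)$ take each value $(y,w)$ with $x\sim y\sim w$ with probability $\psi(w)/(\lambda^2\psi(x))$. Then
\begin{equation}\label{step}
\Pr(Y=y)=\frac{\psi(y)}{\lambda\psi(x)}\qquad(y\sim x).
\end{equation}
For each $j$, consider the switches $(u^0,u^1)$ that have the ends of $Y^{(j)}$ and satisfy $x^{(j)}\sim u^1\sim W^{(j)}$. If there are any, {\em select} the first in a fixed order. Let $J$ be the set of $j$ for which a switch is selected and $Y^{(j)}$ is one of its two blocks.

For $j\in J$, replacing $Y^{(j)}$ by the other block gives an outcome with the same probability, the same selected switches and the same $J$. The sample space therefore splits into cubes $\{0,1\}^J$, on each of which the probability is constant. By (\ref{gain}), for every $s>0$ the event $s\le\psi(Y)<\theta s$ meets each cube in an antichain.

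We now argue as in Erd\H{o}s's solution of the Littlewood--Offord problem \cite{Erdos}. By Sperner's theorem, an antichain in $\{0,1\}^m$ has at most $\binom m{\lfloor m/2\rfloor}\le2^m/\sqrt{m+1}$ elements. Averaging over cubes and using Jensen's inequality, we obtain
\begin{equation}\label{sperner}
\Pr(s\le\psi(Y)<\theta s)\le\left(\E\frac1{|J|+1}\right)^{1/2}.
\end{equation}

{\em Step 3: the cubes are large.} Take an outcome with $j\notin J$. Apply Lemma \ref{switch} to $x^{(j)}\sim Y^{(j)}\sim W^{(j)}$, and replace $W^{(j)}$ by $v'$. A switch is now selected on the $j$-th interval; replace $Y^{(j)}$ by one of its blocks. This produces an outcome of no smaller probability, in which $J$ has become $J\cup\{j\}$. For fixed $j$, the map is at most $4^\ell$-to-one. Hence
\[
\E\left[\frac1{|J|+1};\ j\notin J\right]\le4^\ell\,\E\left[\frac1{|J|};\ j\in J\right],
\]
where each expectation is restricted to the indicated event. Summing over $j$ gives $\E[(r-|J|)/(|J|+1)]\le4^\ell$, that is, $\E[1/(|J|+1)]\le(4^\ell+1)/(r+1)$. The right side of (\ref{sperner}) is therefore at most $c/\sqrt n$, where $c=\sqrt{\ell(4^\ell+1)}$.

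{\em Step 4: conclusion.} Let $U$ attain $K=K(G(p,q,n))$, and let $x$ minimize $\psi$ on $U$. By (\ref{step}),
\begin{align*}
K&\le|\{y\sim x:\psi(y)\ge\psi(x)\}|
=\lambda\,\E\left[\frac{\psi(x)}{\psi(Y)};\ \psi(Y)\ge\psi(x)\right]\\
&\le\lambda\sum_{i\ge0}\theta^{-i}\Pr\left(\theta^i\psi(x)\le\psi(Y)<\theta^{i+1}\psi(x)\right)
\le\frac{c(4^\ell+1)\lambda}{\sqrt n}.
\end{align*}
Since $\log\lambda\le nh+O(1)$ by (\ref{Kb}), the theorem follows. \qed

\section{Gap and rate of $({\tt 10},{\tt 01})$-transition free word sequences}

In this section $G_n=G({\tt 10},{\tt 01},n)$ and $h=h({\tt 10},{\tt 01})$. The next theorem shows that the coefficient $1/2$ in Theorem \ref{converse} is exact for FTC with a stateful decoder.

\begin{theorem}\label{ftc}
For $(p,q)=({\tt 10},{\tt 01})$,
\begin{align*}
\tfrac12\log n-O(1)&\le\rho_K(n)\le\tfrac12\log n+\log\log n+O(1),\\
\tfrac12\log n-O(1)&\le\rho_S(n)\le\tfrac32\log n+\log\log n+O(1).
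\end{align*}
\end{theorem}

\subsection{Fluctuation of the eigenvector}

Let $n\ge2$, and put $C(x)\defeq\{i\in[1,n-1]:x_i\ne x_{i+1}\}$. Then
\begin{equation}\label{compat}
x\sim y\quad\Longleftrightarrow\quad x_i=y_i\ \text{ for all } i\in C(x)\cap C(y).
\end{equation}
Complementing all letters is an automorphism of the connected graph $G_n$. We may therefore write $\psi(x)=\varphi(C(x))$.

The next lemma says that $\varphi$ is {\em windable} in the sense of McQuillan \cite{McQ}. Its proof is his path exchange argument, which goes back to Jerrum and Sinclair \cite{JS}, applied to our constraint.

\begin{lemma}\label{wind}
There are numbers $B(I,I',P)\ge0$, indexed by sets $I,I'\subseteq[1,n-1]$ and partitions $P$ of $I\oplus I'$ into parts of size one or two, such that
\[
\sum_PB(I,I',P)=\varphi(I)\varphi(I'),\qquad
B(I\oplus f,I'\oplus f,P)=B(I,I',P)\quad(f\in P).
\]
\end{lemma}

\noindent(Proof)
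Consider the grid with rows $0,\dots,T$ and columns $1,\dots,n$, where $T\ge1$, and call its edges {\em bonds}. To a binary array on the grid, associate the set $\omega$ of bonds whose endpoints have different letters. Arrays up to complementation correspond bijectively to sets containing an even number of bonds of every unit square. A square has four bonds in $\omega$ exactly when it is a forbidden transition.

Call $\omega$ {\em good} if it contains zero or two bonds of every square. Then $(A^T\one)(x)$ is the number of good sets whose part in row $0$ is $C(x)$. Denote this number by $\varphi_T(C(x))$.

Let $\omega,\omega'$ be good sets whose parts in row $0$ are $I,I'$. A {\em linking} pairs the bonds of $\omega\oplus\omega'$ within each square, as follows. If the square has two such bonds, they are linked. If it has four, then two lie in $\omega$ and two in $\omega'$, and each bond of $\omega$ is linked to a bond of $\omega'$ in one of the two possible ways. Give every linking weight $2^{-b}$, where $b$ is the number of squares of the second kind. The weights for a fixed pair $(\omega,\omega')$ sum to one.

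Every bond has at most two links, and a bond in row $0$ has at most one. The connected components are therefore paths and cycles, each containing at most two bonds of row $0$. They induce a partition $P$ of $I\oplus I'$. Let $B_T(I,I',P)$ be the total weight of the triples $(\omega,\omega',\text{linking})$ that give $(I,I',P)$. Then $\sum_PB_T(I,I',P)=\varphi_T(I)\varphi_T(I')$.

For $f\in P$, let $\gamma$ be the component containing $f$. Replace $(\omega,\omega')$ by $(\omega\oplus\gamma,\omega'\oplus\gamma)$ and keep the links. In a square of the first kind, the two local configurations are unchanged or exchanged. In a square of the second kind, each link still joins a bond of one set to a bond of the other. Thus the new sets are good, and the links form a linking of the same weight. This operation is an involution, so $B_T$ has the required invariance.

Finally, divide $B_T$ by $\|A^T\one\|_2^2$. The resulting finitely many numbers lie between $0$ and $1$, and any subsequential limit as $T\to\infty$ is a valid $B$. \qed

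\medskip
\noindent(Proof of Theorem \ref{ftc})
By Theorem \ref{converse}, (\ref{master}) and (\ref{rho}), it suffices to prove
\begin{equation}\label{var}
\sigma(G_n)^2\le\E Z^2\le2n(1+\ln n)^2 .
\end{equation}
Extend the pair (\ref{edge}) to a random triple $(X,Y,P)$ with probabilities $A(x,y)B(C(x),C(y),P)/\lambda$. For $f\subseteq[1,n-1]$, let $x^f$ be the word that has the same first letter as $x$ and satisfies $C(x^f)=C(x)\oplus f$. The map $x\mapsto x^f$ adds a fixed word to $x$.

If $f\in P$, the move $(x,y)\mapsto(x^f,y^f)$ preserves both $x\oplus y$ and $C(x)\cap C(y)$. By (\ref{compat}) and Lemma \ref{wind}, it preserves the probability of the triple. The sample space thus splits into cubes $\{0,1\}^P$ on which the probability is constant. Applying all the moves of $P$ exchanges $C(x)$ and $C(y)$, and so changes the sign of $Z$. Hence $Z$ has mean zero on each cube.

Put $a_f=\ln(\psi(X^f)/\psi(X))$ and $b_f=\ln(\psi(Y^f)/\psi(Y))$. The move $f$ changes $Z$ by $a_f-b_f$. The Poincar\'e inequality on a uniform cube bounds the variance by one quarter of the sum, over coordinates, of the mean squared change under a flip. It gives
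\[
\E Z^2\le\frac14\,\E\sum_{f\in P}(a_f-b_f)^2
\le\frac12\,\E\sum_{f\in P}(a_f^2+b_f^2)
=\E\sum_{f\in P}\left((a_f)_+^2+(b_f)_+^2\right).
\]
Here $a_+=\max(a,0)$, and the equality holds because the move $f$ negates $a_f$ and $b_f$.

Let $D(x)=\max_{|f|\le2}\ln(\psi(x^f)/\psi(x))$, which is nonnegative because $f=\emptyset$ is allowed. Since $|P|\le n$ and both $X$ and $Y$ have law $\psi^2$, we obtain $\E Z^2\le2n\,\E D(X)^2$. Moreover,
\[
\E e^{2D(X)}\le\sum_{|f|\le2}\sum_x\psi(x^f)^2\le n^2 .
\]
Thus $\Pr(D(X)>\ln n+s)\le e^{-2s}$ for $s\ge0$, and $\E(D(X)-\ln n)_+^2\le1/2$. Minkowski's inequality gives $\E D(X)^2\le(1+\ln n)^2$, which proves (\ref{var}). \qed

\subsection{Evaluation of the asymptotic rate}

We evaluate $h$ by the transfer matrix method of Calkin and Wilf \cite{CW}. Let $A_n$ and $\lambda_n$ be the matrix and the largest eigenvalue of $G_n$. Let $\tilde A$ and $\tilde\lambda$ be the corresponding objects for six wires arranged in a cycle. The forbidden $2\times2$ arrays are invariant under transposition. Counting arrays by columns instead of rows therefore gives
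\[
\lambda_n\ge\frac{\one^\top A_n^3\one}{\one^\top A_n^2\one}
=\frac{\one^\top A_4^{n-1}\one}{\one^\top A_3^{n-1}\one},
\qquad
\lambda_n^6\le\operatorname{tr}A_n^6=\one^\top\tilde A^{n-1}\one ,
\]
where the first inequality uses the Rayleigh quotient of $A_n\one$. Letting $n\to\infty$, we obtain
\begin{equation}\label{cw}
\log(\lambda_4/\lambda_3)\le h\le\tfrac16\log\tilde\lambda .
\end{equation}

Group the words into orbits under complementation and reversal, and also under rotation in the cyclic case. The three eigenvalues are the spectral radii of the quotient matrices, whose $(i,j)$ entry counts the words of orbit $j$ related by $\sim$ to a fixed word of orbit $i$. We use the representatives
\begin{gather*}
{\tt 000},{\tt 001},{\tt 010};\qquad
{\tt 0000},{\tt 0001},{\tt 0011},{\tt 0010},{\tt 0110},{\tt 0101};\\
{\tt 000000},{\tt 000001},{\tt 000011},{\tt 000111},{\tt 000101},{\tt 001011},{\tt 001001},{\tt 010101}.
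\end{gather*}
The quotient matrices are
\[
Q_3=\begin{pmatrix}2&4&2\\2&3&1\\2&2&1\end{pmatrix},\quad
Q_4=\begin{pmatrix}
2&4&2&4&2&2\\
2&3&2&3&1&1\\
2&4&1&2&2&1\\
2&3&1&2&1&1\\
2&2&2&2&1&0\\
2&2&1&2&0&1
\end{pmatrix},\quad
\tilde Q=\begin{pmatrix}
2&12&12&6&12&12&6&2\\
2&9&8&4&7&6&3&1\\
2&8&9&4&4&6&3&0\\
2&8&8&5&6&4&2&1\\
2&7&4&3&6&2&1&1\\
2&6&6&2&2&4&2&0\\
2&6&6&2&2&4&3&0\\
2&6&0&3&6&0&0&1
\end{pmatrix}.
\]
The positive vectors
\begin{align*}
v_3&=(1,\ .77681,\ .65579)^\top,\\
v_4&=(1,\ .77737,\ .77366,\ .65382,\ .60729,\ .53399)^\top,\\
\tilde v&=(1,\ .65261,\ .60334,\ .60143,\ .43948,\ .41418,\ .42669,\ .31280)^\top
\end{align*}
satisfy, entry by entry,
\[
Q_3v_3\le6.419\,v_3,\qquad Q_4v_4\ge11.5544\,v_4,\qquad\tilde Q\tilde v\le34.111\,\tilde v .
\]
Hence $\lambda_3\le6.419$, $\lambda_4\ge11.5544$ and $\tilde\lambda\le34.111$. Substituting into (\ref{cw}) and using Corollary \ref{allpairs}, we obtain the following bounds.

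\begin{corollary}\label{numbers}
With a stateful encoder and a stateless decoder, the asymptotic rate of $({\tt 10},{\tt 01})$-transition free word sequences satisfies
\[
0.8480<R({\tt 10},{\tt 01})=h<0.8487 .
\]
\end{corollary}

In particular, neither of the two bounds of \cite{WI} is attained for FTC.

\end{document}
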